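# Convex location trimmed regions from a weakly continuous location estimate

Claude

*Autonomous unpublished manuscript*

Location trimmed regions are the images of the $\alpha$-trimmings of a probability under a location estimate. The mean gives convex regions but is not weakly continuous, and no other M-estimate with a smooth convex radial loss gives convex regions. We construct, in every dimension, a weakly continuous and similarity equivariant trimmed mean whose regions are convex for every probability and every level. Its breakdown point can be any number in $(0,1/2)$, and its regions are locally Hölder continuous in the Prohorov metric. Weak continuity rules out both affine equivariance in dimension at least two and, under similarity equivariance, breakdown point $1/2$.

## 1. Introduction

Let $\mathcal P$ be the set of Borel probabilities on $\mathbb R^d$, with the weak topology. Cascos and López-Díaz [6] proposed the following way of turning a location estimate into a family of central regions.

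**Definition 1.** *For $P\in\mathcal P$ and $\alpha\in(0,1]$, the $\alpha$-trimming of $P$ is $P^\alpha=\{Q\in\mathcal P:Q\le\alpha^{-1}P\}$. The location trimmed region induced by an estimate $L$ is*
$$\mathrm D_L^\alpha(P)=\{L(Q):Q\in P^\alpha\}.$$

Their consistency result for these regions ([6], Theorem 14) requires $L$ to be weakly continuous. Their example is the mean, which induces the zonoid regions $\mathrm{ZD}^\alpha(P)$ of Koshevoy and Mosler [16]. The mean does not meet that requirement, and an arbitrarily small contamination can make its regions arbitrarily large. It does give convex regions, because it is affine in $Q$.

This suggests a question. *Is there a weakly continuous, equivariant location estimate all of whose trimmed regions are convex?*

For $d=1$, every continuous estimate qualifies, since $P^\alpha$ is connected. For $d\ge2$, one needs a nonlinear map that sends every trimming to a convex set. We will see that the spatial median and Huber's estimate already fail on probabilities with three atoms. Regions induced by general parameters were later studied in [7] and used for control charts in [8], but we know of no earlier answer to the question. Even continuity on all of $\mathcal P$ is restrictive; see Dudley, Sidenko and Wang [13].

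The answer is affirmative. Let $\gamma$ be the standard Gaussian probability on $\mathbb R^d$ and let $\beta\in(0,1)$. Take a cyclically monotone coupling of $X\sim P$ and $U\sim(1-\beta)\delta_0+\beta\gamma$, and set
$$L_\beta(P)=E(X\mid U=0).$$
We show that the conditional law $T_\beta P$ of $X$ given $U=0$ is unique and compactly supported for every $P$. The central fact is that $T_\beta$ maps each trimming *onto* another trimming:
$$T_\beta(P^\alpha)=(T_{\alpha\beta}P)^{\alpha^*},\qquad \alpha^*=\frac{\alpha(1-\beta)}{1-\alpha\beta}. \tag{1}$$
Each region of $L_\beta$ is therefore a zonoid region of a probability that depends on the level. From (1) we also derive the exact breakdown point of the regions and a modulus of continuity. No density or moment is assumed.

Several ingredients have precedents. Monotone couplings with a reference law define the multivariate quantiles of Chernozhukov *et al.* [9] and Hallin *et al.* [14]. Their breakdown points were found by Avella-Medina and González-Sanz [2] and by Paindaveine and Passeggeri [21]. The latter authors also discuss trimmed means that average over a central part of an absolutely continuous reference. Here that central part is collapsed to an atom, which is what produces (1).

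Our construction can also be read as a partial transport problem, as in Caffarelli and McCann [4]. Such problems were linked to trimmings by Álvarez-Esteban *et al.* [1]. Comparison and $L^1$-contraction principles for variational transport problems with densities are due to Jacobs, Kim and Tong [15]. Hölder stability of transport maps is known for absolutely continuous references, under moment or support conditions on the target; see Delalande and Mérigot [11] and the recent preprint [20]. Our reference has an atom and our targets are arbitrary, so we prove the comparison and stability statements that we need.

We write $|\mu|$ for the total mass of a measure, $d_{\mathrm{LP}}$ for the Lévy–Prohorov metric and $d_{\mathrm H}$ for the Hausdorff metric. For measures of equal mass, $d_{\mathrm{TV}}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The empirical probability of $n$ independent observations from $P$ is $P_n$. A similarity is a map $x\mapsto aOx+v$ with $a>0$, $O$ orthogonal and $v\in\mathbb R^d$.

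Section 2 constructs $T_\beta$ and proves (1). Section 3 treats the regions induced by $L_\beta$, and Section 4 contains the negative results.

## 2. Cores of the trimming of a probability

This section has three parts. We first define the core of a finite measure and show that it is monotone in the measure. We then bound its support and its response to perturbations. Identity (1) is proved last.

We use standard facts of convex analysis (Rockafellar [22]). A convex function $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz and differentiable almost everywhere. Its subdifferentials $\partial f(u)$ are nonempty, compact and convex, and $\langle u-v,x-y\rangle\ge0$ for $x\in\partial f(u)$ and $y\in\partial f(v)$. Its conjugate $f^*$ satisfies
$$f(u)+f^*(x)\ge\langle u,x\rangle,\quad\text{with equality if and only if }x\in\partial f(u). \tag{2}$$
Let $\gamma_f$ denote the image of $\gamma$ under $\nabla f$.

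**Definition 2.** *Let $\mu$ be a finite Borel measure on $\mathbb R^d$ and let $0<t<|\mu|$. A $t$-potential of $\mu$ is a convex function $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ such that $\mu-t\gamma_f$ is a nonnegative measure concentrated on $\partial f(0)$.*

**Lemma 3.** *If $0<t<|\mu|$, then $\mu$ has a $t$-potential.*

**Proof.** Any two probabilities on $\mathbb R^d$ have a coupling with cyclically monotone support (McCann [18]). Such a support lies in the graph of the subdifferential of a proper convex function $f$ ([22], Theorem 24.8). Apply this, after normalization, to $(|\mu|-t)\delta_0+t\gamma$ and $\mu$.

The convex set $\{f<\infty\}$ has full Gaussian measure, so it is $\mathbb R^d$, and we may assume $f(0)=0$. The part of the coupling over $\mathbb R^d\setminus\{0\}$ has second marginal $t\gamma_f$. The remaining part lies in $\{0\}\times\partial f(0)$. □

The next result gives uniqueness and monotonicity together. Its first half adapts the comparison of level sets used by Aleksandrov and by McCann [18] to prove uniqueness.

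**Proposition 4.** *Let $\nu\le\mu$ and $0<t<|\nu|$. If $g$ and $f$ are $t$-potentials of $\nu$ and $\mu$, respectively, then*
$$g\le f\qquad\text{and}\qquad \nu-t\gamma_g\le\mu-t\gamma_f.$$

**Proof.** For $c>0$, let $A_c=\{g>f+c\}$ and $B_c=\{g^*+c<f^*\}$. By (2):

(a) if $u\in A_c$ and $x\in\partial g(u)$, then $g^*(x)+c<\langle u,x\rangle-f(u)\le f^*(x)$, so $x\in B_c$;

(b) if $x\in B_c$ and $x\in\partial f(u)$, then $f(u)+c<\langle u,x\rangle-g^*(x)\le g(u)$, so $u\in A_c$.

Since $0\notin A_c$, (b) shows that $B_c$ misses $\partial f(0)$. Together with (a), this gives
$$t\gamma(A_c)\le t\gamma_g(B_c)\le\nu(B_c)\le\mu(B_c)=t\gamma(\nabla f\in B_c).$$
By (b), $\{\nabla f\in B_c\}\subset A_c$. Hence $\nabla f(u)\in B_c$ for almost every $u\in A_c$.

For almost every $u$ with $g(u)>f(u)$, the point $x=\nabla f(u)$ thus belongs to $B_c$ for all rational $c\in(0,g(u)-f(u))$. Letting $c$ increase, we get
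$$g^*(x)+g(u)\le f^*(x)+f(u)=\langle u,x\rangle,$$
that is, $x\in\partial g(u)$. So $\nabla g=\nabla f$ almost everywhere on $\{g>f\}$. The locally Lipschitz function $(g-f)_+$ then has zero gradient almost everywhere, and it vanishes at $0$. This proves $g\le f$.

Now suppose that $x\in\partial g(0)$ and $x=\nabla f(u)$. The two subgradient inequalities give
$$f(u)\le\langle u,x\rangle\le g(u)\le f(u).$$
The linear minorant $\langle\cdot,x\rangle$ of $g$ therefore touches $g$ at $u$, so $x\in\partial g(u)$. It follows that $\gamma_f(B)\le\gamma_g(B)$ for every Borel set $B\subset\partial g(0)$, and hence
$$\nu(B)-t\gamma_g(B)\le\mu(B)-t\gamma_f(B).$$
Outside $\partial g(0)$, the measure $\nu-t\gamma_g$ vanishes. □

Taking $\nu=\mu$ shows that the $t$-potential $f$ is unique. We call
$$C_t\mu=\mu-t\gamma_f$$
the *$t$-core* of $\mu$. It has compact support and mass $|\mu|-t$, and $C_{at}(a\mu)=aC_t\mu$ for $a>0$. For $P\in\mathcal P$ and $t\in(0,1)$, we put
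$$T_tP=(1-t)^{-1}C_tP.$$
This is the conditional law described in the Introduction. It belongs to $P^{1-t}$.

For example, let $P=\sum_ip_i\delta_{x_i}$ have finitely many distinct atoms. Its potential is $f_c(u)=\max_i(\langle u,x_i\rangle-c_i)$, where $c$ minimizes the coercive convex function $t\int f_c\,d\gamma+\sum_ip_ic_i$ over $c\ge0$. Indeed, the optimality conditions say that $p_i\ge t\gamma_{f_c}(\{x_i\})$, with equality when $c_i>0$. For small $t$ we have $c=0$, and each vertex of the convex hull of the atoms loses $t$ times its normalized exterior angle.

As in Crandall and Tartar [10], monotonicity and control of the mass give a contraction.

**Lemma 5.** *For $P,P'\in\mathcal P$ and $t\in(0,1)$, we have $d_{\mathrm{TV}}(C_tP,C_tP')\le d_{\mathrm{TV}}(P,P')$.*

**Proof.** The measure $\mu=P+(P'-P)_+$ dominates $P$ and $P'$, so $C_t\mu$ dominates both cores. For every Borel set $B$,
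$$C_tP'(B)-C_tP(B)\le(C_t\mu-C_tP)(B)\le|\mu|-1=d_{\mathrm{TV}}(P,P').$$
Exchanging $P$ and $P'$ completes the proof. □

The size of the core is controlled by a single quantile of the norm.

**Lemma 6.** *Let $P\in\mathcal P$, $t\in(0,1)$ and $r>0$. If $m=P(\|y\|>r)<t/2$, then $C_tP$ is concentrated on the closed ball with centre $0$ and radius $r\sqrt d/(1-2m/t)$.*

**Proof.** Let $\Theta$ be one coordinate of a uniformly distributed unit vector. Then $\Pr(|\Theta|\le s)\le s\sqrt d$ for $s>0$. This is immediate for $d\le2$, and for $d\ge3$ the density of $\Theta$ is at most $\sqrt{d/(2\pi)}$.

Let $f$ be the $t$-potential of $P$ and let $x\in\partial f(0)$, $x\ne0$. Monotonicity of $\partial f$ gives $\|\nabla f(u)\|\ge\langle u/\|u\|,x\rangle$ almost everywhere. Therefore
$$m\ge t\gamma(\|\nabla f\|>r)\ge t\Pr\left(\Theta>\frac r{\|x\|}\right)\ge\frac t2\left(1-\frac{r\sqrt d}{\|x\|}\right),$$
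which rearranges to the stated bound. □

We now allow the mass of $P$ to move. The bound (3) below is a familiar device in the stability theory of transport; see Li and Nochetto [17]. We combine it with a shift of the Gaussian reference, which gives an estimate that does not involve the tails of $P$.

**Proposition 7.** *Let $e$ be a unit vector, let $\psi:\mathbb R\to[0,M]$ be nondecreasing and $1$-Lipschitz, and put $\phi(x)=\psi(\langle e,x\rangle)$. If $t\in(0,1)$ and $d_{\mathrm{LP}}(P,P')\le\varepsilon$, then*
$$\left|\int\phi\,dC_tP-\int\phi\,dC_tP'\right|\le(2M+1)\varepsilon+2t\,d^{1/4}\sqrt{M\varepsilon}.$$
*In particular, $T_t:\mathcal P\to\mathcal P$ is continuous.*

**Proof.** Write $\kappa=2t\,d^{1/4}\sqrt{M\varepsilon}$. Suppose first that $P$ and $P'$ are the laws of bounded random vectors $X$ and $X'$ with $\|X-X'\|\le\varepsilon$. Their $t$-potentials $f$ and $g$ have bounded gradients and so are Lipschitz. On an enlarged probability space, there are $U$ and $U'$, both with law $(1-t)\delta_0+t\gamma$, such that $X\in\partial f(U)$ and $X'\in\partial g(U')$ a.s. Consider the nonnegative integrable variables
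$$\Delta=f(U')+f^*(X)-\langle U',X\rangle,\qquad \Delta'=g(U)+g^*(X')-\langle U,X'\rangle.$$
Since $U$ and $U'$ have the same law, (2) gives $E\Delta=E\langle U-U',X\rangle$ and $E\Delta'=E\langle U'-U,X'\rangle$. Adding these,
$$E\Delta\le E\langle U-U',X-X'\rangle\le2\varepsilon E\|U\|\le2\varepsilon t\sqrt d. \tag{3}$$

Fix $h>0$. By (2) and convexity, almost surely on $\{U'\ne0\}$,
$$h\langle e,X\rangle-\Delta\le f(U'+he)-f(U')\le h\langle e,\nabla f(U'+he)\rangle.$$
On this event, then, $\phi(X)\le\phi(\nabla f(U'+he))+\Delta/h$. The total variation distance between $\gamma$ and its translate by $he$ is at most $h/2$, so
$$E(\phi(X);U'\ne0)\le t\int\phi\,d\gamma_f+\frac{tMh}2+\frac{2\varepsilon t\sqrt d}h.$$
The infimum over $h$ of the sum of the last two terms is $\kappa$. Subtracting from $E\phi(X)$, we obtain
$$\int\phi\,dC_tP\le E(\phi(X);U'=0)+\kappa\le E(\phi(X');U'=0)+\varepsilon+\kappa=\int\phi\,dC_tP'+\varepsilon+\kappa.$$
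By symmetry, the two integrals differ by at most $\varepsilon+\kappa$.

In general, Strassen's theorem ([12], Section 11.6) provides $X\sim P$ and $X'\sim P'$ with $\Pr(\|X-X'\|>\varepsilon)\le\varepsilon$. Let $G_k=\{\|X-X'\|\le\varepsilon,\ \|X\|\le k\}$. The first case applies to $XI_{G_k}$ and $X'I_{G_k}$. By Lemma 5, passing to these vectors changes each of the two integrals by at most $M\Pr(G_k^c)$. Letting $k\to\infty$ proves the inequality.

The admissible functions $\psi$ determine weak convergence on the line. Continuity of $T_t$ follows by the Cramér–Wold theorem. □

We can now prove the main result of the section.

**Theorem 8.** *Let $P\in\mathcal P$, $\alpha\in(0,1]$ and $\beta\in(0,1)$, and put $\alpha^*=\alpha(1-\beta)/(1-\alpha\beta)$. Then*
$$\{T_\beta Q:Q\in P^\alpha\}=(T_{\alpha\beta}P)^{\alpha^*}.$$

**Proof.** Let $\mu=\alpha^{-1}P$ and let $f$ be its $\beta$-potential. Since $C_\beta\mu=\alpha^{-1}C_{\alpha\beta}P$, a probability $H$ belongs to the right-hand side exactly when
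$$(1-\beta)H\le C_\beta\mu. \tag{4}$$

If $Q\in P^\alpha$, then $Q\le\mu$. Proposition 4 shows that $H=T_\beta Q$ satisfies (4).

Conversely, let $H$ satisfy (4) and define $Q=(1-\beta)H+\beta\gamma_f$. This is a probability with $Q\le C_\beta\mu+\beta\gamma_f=\mu$, so $Q\in P^\alpha$. By (4), $H$ is concentrated on $\partial f(0)$. Hence $f$ is also the $\beta$-potential of $Q$, and $T_\beta Q=H$. □

## 3. Applications to location trimmed regions

We first identify the regions induced by the mean of the core. We then study their continuity and their resistance to contamination. Throughout, $\beta\in(0,1)$ is fixed.

**Definition 9.** *The $\beta$-core mean of $P\in\mathcal P$ is $L_\beta(P)=\int x\,dT_\beta P$. Its location trimmed regions are denoted by $\mathrm D^\alpha_\beta(P)$.*

For $d=1$, the monotone coupling is the quantile coupling. In that case $L_\beta$ is the classical trimmed mean, with mass $\beta/2$ removed from each tail.

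The next theorem answers the question of the Introduction.

**Theorem 10.** *The estimate $L_\beta$ is weakly continuous on $\mathcal P$ and equivariant under similarities. For all $P\in\mathcal P$ and $\alpha\in(0,1]$,*
$$\mathrm D_\beta^\alpha(P)=\mathrm{ZD}^{\alpha^*}(T_{\alpha\beta}P).$$
*This set is nonempty, compact and convex, and it is a polytope if $P$ has finite support. Its support function is*
$$e\longmapsto\min_{s\in\mathbb R}\left\{s+\frac1{\alpha(1-\beta)}\int(\langle e,x\rangle-s)_+\,dC_{\alpha\beta}P\right\}. \tag{5}$$

**Proof.** A weakly convergent sequence is tight, so by Lemma 6 its cores lie in a common ball. The cores converge weakly by Proposition 7, and hence their means converge.

If $f$ is the $\beta$-potential of $P$, then $u\mapsto af(O^\top u)+\langle v,u\rangle$ is the $\beta$-potential of the image of $P$ under $x\mapsto aOx+v$. This uses only the orthogonal invariance of $\gamma$. So $T_\beta$ and $L_\beta$ are equivariant.

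Taking means in Theorem 8 gives the formula for the region. A trimming is convex and weakly compact ([6], Lemma 3), and $T_{\alpha\beta}P$ has compact support. The region is therefore convex and compact. If $P$ has finite support, it is a linear image of a polytope of weights.

For (5), we use the formula of Rockafellar and Uryasev [23]. If $H$ has compact support and $a\in(0,1]$, then
$$\max_{Q\in H^a}\int\langle e,x\rangle\,dQ=\min_s\left\{s+a^{-1}\int(\langle e,x\rangle-s)_+\,dH\right\}.$$
The minimum is attained in the convex hull of the support of $\langle e,\cdot\rangle$ under $H$. Take $H=T_{\alpha\beta}P$ and $a=\alpha^*$. □

Thus one convex minimization, which yields $C_{\alpha\beta}P_n$, reduces the whole empirical region to a weighted zonoid region.

The regions have an explicit modulus of continuity at every probability.

**Theorem 11.** *Let $P\in\mathcal P$ and $\alpha_0\in(0,1]$, and choose $r>0$ with $P(\|x\|>r)\le\alpha_0\beta/8$. If $\varepsilon=d_{\mathrm{LP}}(P,P')\le\alpha_0\beta/8$, then*
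$$\sup_{\alpha_0\le\alpha\le1}d_{\mathrm H}\big(\mathrm D_\beta^\alpha(P),\mathrm D_\beta^\alpha(P')\big)\le\frac{9(r+1)\sqrt d}{\alpha_0(1-\beta)}\,\varepsilon+\frac{4\beta\sqrt{(r+1)d}}{1-\beta}\,\sqrt\varepsilon.$$
*In particular, for $P'=P_n$ the left-hand side tends to $0$ a.s.*

**Proof.** Let $\alpha\ge\alpha_0$ and $t=\alpha\beta$. Both probabilities give mass at most $t/4$ to $\{\|x\|>r+1\}$. By Lemma 6, both $t$-cores lie in the ball of radius $b=2(r+1)\sqrt d$.

For a unit vector $e$, we may thus restrict (5) to $|s|\le b$. For such $s$, the integrand agrees on that ball with $\min\{(\langle e,x\rangle-s)_+,2b\}$. Proposition 7 with $M=2b$ shows that the two support functions differ at $e$ by at most
$$\frac{(4b+1)\varepsilon+2\alpha\beta\,d^{1/4}\sqrt{2b\varepsilon}}{\alpha(1-\beta)}.$$
The supremum of this difference over unit vectors is the Hausdorff distance, and the bound follows. Finally, $d_{\mathrm{LP}}(P_n,P)\to0$ a.s. □

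For $L_\beta$, this makes the conclusion of Theorem 14 in [6] quantitative and uniform in $\alpha\ge\alpha_0$. It also avoids Lemma 6 of that paper. The proof of that lemma takes the ladder epochs of a centred random walk to be integrable, which Wald's identity excludes for nondegenerate steps.

The *breakdown point* of a set-valued map $\mathrm D$ at $P$ is the supremum of those $\varepsilon\in[0,1]$ for which
$$\bigcup_{N\in\mathcal P}\mathrm D\big((1-\varepsilon)P+\varepsilon N\big)$$
is bounded. Point estimates are regarded as singletons.

**Theorem 12.** *At every $P\in\mathcal P$, the breakdown point of $\mathrm D_\beta^\alpha$ is $\alpha\beta/2$. In particular, that of $L_\beta$ is $\beta/2$.*

**Proof.** If $\varepsilon<\alpha\beta/2$, choose $r$ with $\varepsilon+P(\|x\|>r)<\alpha\beta/2$. By Lemma 6, the $\alpha\beta$-cores of all the contaminated probabilities lie in one ball. By Theorem 10, so do their regions.

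Let $\varepsilon>\alpha\beta/2$ and put $\eta=\min\{\varepsilon/\alpha,1\}>\beta/2$. For a unit vector $e$, the probability $Q_k=(1-\eta)P+\eta\delta_{ke}$ belongs to the $\alpha$-trimming of $(1-\varepsilon)P+\varepsilon\delta_{ke}$. It suffices to show that $L_\beta(Q_k)$ is unbounded.

Let $f_k$ be the $\beta$-potential of $Q_k$. If $\partial f_k(0)=\{ke\}$, the whole core sits at $ke$. Otherwise $\partial f_k(0)$ contains some $x\ne ke$. Then $\{\nabla f_k=ke\}$ lies in the half-space $\{u:\langle u,ke-x\rangle\ge0\}$, which has Gaussian measure $1/2$. In both cases,
$$C_\beta Q_k(\{ke\})\ge c:=\min\{1-\beta,\ \eta-\beta/2\}>0.$$

Away from $ke$, the core is dominated by $P$. For large $k$, Lemma 6 with $r=k$ places it in the ball of radius $2k\sqrt d$. Hence
$$(1-\beta)\langle e,L_\beta(Q_k)\rangle\ge k\left(c-\int_{\{\|x\|\le2k\sqrt d\}}\frac{\|x\|}k\,dP\right).$$
The integral tends to $0$ by dominated convergence, so the left-hand side tends to infinity. □

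The core mean also estimates a centre of symmetry at rate $n^{-1/2}$, whatever the dimension and the tails.

**Proposition 13.** *Let $P$ be centrally symmetric about $\theta$, and let $r>0$ satisfy $P(\|x-\theta\|>r)\le\beta/8$. For every $s>0$, with probability at least $1-e^{-s^2}-e^{-n\beta^2/32}$,*
$$\|L_\beta(P_n)-\theta\|\le\frac{2r(1+s)}{1-\beta}\sqrt{\frac{2d}n}.$$

**Proof.** Assume $\theta=0$. Let $p$ be the metric projection onto the ball of radius $b=2r\sqrt d$, and put $Z=\int p\,dC_\beta P_n$. By Hoeffding's inequality, $P_n(\|x\|>r)\le\beta/4$ with probability at least $1-e^{-n\beta^2/32}$. On that event, Lemma 6 gives $Z=(1-\beta)L_\beta(P_n)$.

Symmetry and equivariance of the core give $EZ=0$. By Lemma 5, changing one observation moves $Z$ by at most $2b/n$. The Efron–Stein inequality gives $E\|Z\|^2\le2b^2/n$. The bounded differences inequality then gives $\Pr(\|Z\|>(1+s)b\sqrt{2/n})\le e^{-s^2}$. All three inequalities can be found in [3]. □

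## 4. Restrictions on the location estimate

We first show that the usual convex M-estimates cannot replace $L_\beta$. The next theorem covers the spatial median, Huber's estimate and all $L^p$ centres with $1\le p<\infty$.

**Theorem 14.** *Let $d\ge2$. Let $\rho:[0,\infty)\to\mathbb R$ be convex, strictly increasing and continuously differentiable on $(0,\infty)$. Suppose that $L(Q)$ minimizes $\theta\mapsto\int\rho(\|x-\theta\|)\,dQ$ for every finitely supported $Q$. If $\mathrm D_L^\alpha(P)$ is convex for every $\alpha$ and every $P$ with three atoms, then $\rho(r)-\rho(0)$ is proportional to $r^2$. Hence $L$ is the mean on finitely supported probabilities.*

**Proof.** We show that the positive continuous function $w(r)=\rho'(r)/r$ is constant. Work in a coordinate plane. Given $a,b>0$, put $s=\frac12\sqrt{a^2+b^2}$. Choose $z=(z_1,z_2)$ with $z_2>0$, at distance $a$ from $(-s,0)$ and at distance $b$ from $(s,0)$. For $M>s$, consider the triangle with vertices
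$$x_1=(-M,0),\qquad x_2=(M,0),\qquad x_3=z.$$

Let $\theta=(\theta_1,\theta_2)$ be a relative interior point of the triangle, with barycentric coordinates $y_i$, and put $w_i=w(\|x_i-\theta\|)$. For $Q=\sum_iq_i\delta_{x_i}$, the point $\theta$ is a minimizer exactly when $\sum_iq_iw_i(x_i-\theta)=0$. This means that $q_i$ is proportional to $y_i/w_i$. All three weights are then positive. Since every line misses some vertex, the objective is strictly convex, and $L(Q)=\theta$.

For $c>0$, define $P$ and $\alpha$ by $\alpha^{-1}P=\delta_{x_1}+\delta_{x_2}+\frac c{1+c}\delta_{x_3}$. Then $Q\in P^\alpha$ if and only if $q_3\le c(q_1+q_2)$. Since $y_3=\theta_2/z_2$, a relative interior point $\theta$ belongs to $\mathrm D_L^\alpha(P)$ if and only if
$$\theta_2\le cF(\theta),\qquad F(\theta)=z_2w_3\left(\frac{y_1}{w_1}+\frac{y_2}{w_2}\right). \tag{6}$$
The function $F$ is continuous and positive at $(\pm s,0)$.

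Let $0<k<F(s,0)$. For small $c$, the region contains $(s,ck)$ by (6). It also contains $x_1=L(\delta_{x_1})$. By convexity, it contains the point $(-s,ck(M-s)/(M+s))$. Apply (6) to this point, let $c\to0$, and then let $k\to F(s,0)$. We obtain
$$F(-s,0)\ge\frac{M-s}{M+s}\,F(s,0).$$

By symmetry, the parenthesis in (6) takes the same value at $(s,0)$ and $(-s,0)$. Thus $w(a)\ge w(b)(M-s)/(M+s)$. Letting $M\to\infty$ gives $w(a)\ge w(b)$. As $a$ and $b$ were arbitrary, $w$ is constant. □

Finally, continuity alone prevents two improvements of Theorems 10 and 12. Part (ii) below is essentially an observation of Obenchain [19], and its proof is included for completeness.

**Proposition 15.** *Let $L:\mathcal P\to\mathbb R^d$ be weakly continuous and equivariant under similarities.*

*(i) The breakdown point of $L$ at a Dirac measure is smaller than $1/2$.*

*(ii) If $d\ge2$, then $L$ is not affine equivariant.*

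**Proof.** (i) Suppose that the breakdown point at one Dirac measure, and hence at all of them, is at least $1/2$. Fix a unit vector $e$ and let $v(\varepsilon)=L((1-\varepsilon)\delta_0+\varepsilon\delta_e)$. For $\varepsilon<1/2$, the points $kv(\varepsilon)=L((1-\varepsilon)\delta_0+\varepsilon\delta_{ke})$ stay bounded as $k\to\infty$. So $v(\varepsilon)=0$. Equivariance under $x\mapsto e-x$ gives $v(\varepsilon)=e$ for $\varepsilon>1/2$, contradicting continuity.

(ii) Suppose that $L$ is affine equivariant, and write $L(X)$ for its value at the law of $X$. By continuity, $L(AX+v)=AL(X)+v$ also holds for singular $A$. For a real random variable $\xi$, let $\ell(\xi)$ be the first coordinate of $L(\xi e_1)$. Then $\ell(0)=0$ and $\ell(1)=1$.

Apply the maps $x\mapsto x_1e_1$, $x\mapsto x_2e_1$ and $x\mapsto(x_1+x_2)e_1$ to $X=\xi e_1+\zeta e_2$. This gives $\ell(\xi+\zeta)=\ell(\xi)+\ell(\zeta)$. Partition the probability space into $n$ equally likely events, one of which is $G_n$. Then $\ell(I_{G_n})=1/n$, so $\ell(nI_{G_n})=1$. But $nI_{G_n}\to0$ in law, a contradiction. □

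The core means therefore attain every positive breakdown point that a weakly continuous, similarity equivariant estimate can guarantee on all of $\mathcal P$. Requiring convex trimmed regions does not reduce this range. The trimming itself goes back to [5], and Theorem 8 applies equally to other parameters of it: composing any parameter with $T_\beta$ gives regions that are regions of the original parameter at a compactly supported probability. We do not know whether the exponent $1/2$ in Theorem 11 is optimal.
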